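# Doubling the Shift Is Not Enough: Sharp Limits of Spectral Recoverability in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

State-by-state guarantees for low-rank approximations of shifted successor measures depend on the spectral irrecoverability $\xi$, introduced by Dubail, Stojanovic and Proutiere. For normal Markov chains, they showed that $\xi$ is bounded at twice the local mixing time, and they expected the same for all chains. We show that this fails and determine what replaces the factor two. Over doubly stochastic chains on at most $n$ states with $\|P^\tau\|_{2,\infty}^2\le\kappa$, the largest value of $\xi(P^{m\tau})$ is of order
$$\kappa+\sqrt{n\kappa}\,\min\{1,\Theta(\kappa/m)\}^{(m-1)/2}.$$
The shift must therefore be multiplied by $\Omega(\kappa)$, and for fixed $\kappa$ the optimal multiplier is $(1+o(1))\log n/\log\log n$. The upper bound rests on an approximate log-convexity inequality for powers of arbitrary matrices. The obstruction also affects the truncated SVD itself, which can need rank of order $n^{1/m}$ where a bounded rank would suffice. Finally, we show that learning a reversible chain with uniform invariant measure and $\xi\le\kappa$ takes $\min\{n\kappa^2/\varepsilon^4,n^2/\varepsilon^2\}$ samples, up to a logarithmic factor.

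## 1 Introduction

Many methods in reinforcement learning (RL) represent the successor measure by a matrix of low rank. Dubail, Stojanovic and Proutiere [1] proposed an explanation of when this works. After a few transitions, a Markov chain has spread over a sizeable part of its state space, and is said to have mixed locally. The successor measure shifted past these transitions should then have a small spectral irrecoverability $\xi$. This in turn allows it to be approximated and estimated at every state.

Each step of this explanation comes with an open question. The passage from local mixing to recoverability is proved only for normal chains, through the inequality
$$\xi(P^{2\tau})\le\|P^\tau\|_{2,\infty}^2. \tag{1}$$
The general case is posed as an open problem in [1, Appendix G.2], with the expectation that doubling the shift remains essentially sufficient. This case matters, since the chains induced by policies are rarely normal. The sample complexity under a bound on $\xi$ is also left open [1, Appendix B]. We therefore ask:

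*How far must a general chain be shifted before it becomes spectrally recoverable, and how much does recoverability then help?*

Our contributions are as follows.

(a) We determine the worst-case irrecoverability at every multiple of the local mixing time (Theorem 1). No constant multiple suffices, and we identify the multiple that does (Corollary 1).

(b) We show that the type II Poincaré inequalities of [1] imply recoverability without normality. The extra factor in the shift does not depend on the number of states (Theorem 2).

(c) We give matching upper and lower bounds on the worst-case error of SVD truncation under local mixing (Theorem 3). This error can stall over polynomially many ranks. Applying part of the shift after the truncation removes the problem (Proposition 2).

(d) We determine the sample complexity of learning a reversible chain with bounded irrecoverability, up to one logarithm (Theorem 4).

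## 2 Related Work

**Spectral recoverability.** The closest work is [1], from which we take the setting and both questions. We know of no earlier extension of (1) to non-normal chains, and of no counterexample. Work on non-reversible chains through singular values, from [6] to the recent papers [5, 16], concerns global relaxation. The quantity $\xi$ is different in that it depends on individual entries of singular vectors with very small singular values.

**Non-normal operators and mixing.** Determinants have been used to control non-normal operators since Carleman [3]. The product of singular values in our Lemma 1 corresponds to Nevanlinna's total logarithmic size [14]. The decay $m^{-m/2}$ is familiar for powers of quasi-nilpotent Hilbert–Schmidt operators [7]. Lemma 1 instead compares two consecutive powers, with no condition on the spectrum. Its proof uses the comparison of quadratic forms through determinants that is standard in linear bandits [2]. For Theorem 2, we adapt the Gaussian rounding behind higher-order Cheeger inequalities [9, 10]. Miclo [12] used those inequalities in a similar way to obtain spectral information from hyperboundedness.

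**Sample complexity bounds.** For transition matrices of rank $r$, the minimax lower bound is of order $rn/\varepsilon^2$ [17]. For $\xi\le\kappa$, the authors of [1] prove a lower bound of order $\max\{n,\kappa^2\}/\varepsilon^2$ and discuss how one might reach $\kappa n/\varepsilon^2$. The exponent $\varepsilon^{-4}$ that we obtain is known for Frobenius estimation over nuclear-norm balls [4, 13], and our lower bound follows that pattern. The additional points are to control $\xi$ on the whole hard family, and to attain the rate at every state without a singular gap. Our estimator uses sample splitting in the manner of [11].

## 3 Preliminaries

### 3.1 Chains and shifted successor measures

Let $P$ be a transition matrix on a set $\mathcal X$ of size $n$. In RL, it is the chain on state-action pairs induced by a policy. Let $\nu$ be an invariant probability measure with $\nu(x)\ge 1/N$ for all $x$. For doubly stochastic chains we take $\nu$ uniform, so that $N=n$ is allowed.

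For $\gamma\in[0,1)$, put $H=(1-\gamma)^{-1}$. The $k$-shifted successor measure is
$$M_k=P^k(I-\gamma P)^{-1}.$$

### 3.2 Norms and spectral recoverability

Inner products, adjoints $A^\dagger$ and SVDs $A=\sum_i\sigma_i\psi_i\phi_i^\dagger$ refer to $\ell^2(\nu)$. We write $\|\cdot\|$ for the norm of this space and for the corresponding operator norm, so $\|P\|=1$. The SVD truncated to its $r$ largest singular values is $[A]_r$.

The norm $\|A\|_{p,q}$ is the operator norm from $\ell^p(\nu)$ to $\ell^q(\nu)$. We have $\|A\|_{\infty,\infty}\le\|A\|_{2,\infty}$, and
$$\sum_i\sigma_i^2\le\|A\|_{2,\infty}^2=\max_x\sum_i\sigma_i^2\psi_i(x)^2,\qquad \sum_i\psi_i(x)^2=\frac1{\nu(x)}\le N. \tag{2}$$

**Definition 1 ([1]).** The spectral irrecoverability of $A$ is $\xi(A)=\max_x\sum_i\sigma_i\psi_i(x)^2$.

**Definition 2.** The chain is *$(\tau,\kappa)$-locally mixing* if $\|P^\tau\|_{2,\infty}^2\le\kappa$.

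This forces $\kappa\ge1$, and one can think of $\kappa$ as a number of rooms. We show in Appendix A.2 that $\xi(P^k)$ is non-increasing in $k$, and that
$$\tfrac12\,\xi(P^k)\le\xi(M_k)\le H\,\xi(P^k). \tag{3}$$
We therefore state recoverability bounds for powers of $P$. The letters $c,C$ denote positive universal constants.

## 4 When Recoverability Emerges: Non-normal Chains

### 4.1 Main result

Let $\Xi_m(N,\kappa)$ be the supremum of $\xi(P^{m\tau})$ over all $\tau\ge1$ and all $(\tau,\kappa)$-locally mixing chains with $\min_x\nu(x)\ge1/N$.

**Theorem 1.** *For all $4\le\kappa\le N$ and all integers $m\ge1$,*
$$\Xi_m(N,\kappa)\le4\kappa+2\sqrt{N\kappa}\,\min\Big\{1,\frac{9\kappa}{m}\Big\}^{\frac{m-1}2},$$
$$\Xi_m(N,\kappa)\ge\frac14\max\bigg\{\kappa,\ \sqrt{N\kappa}\,\min\Big\{1,\frac{\kappa}{4m}\Big\}^{\frac{m-1}2}\bigg\}.$$
*The upper bound holds for every $\kappa\ge1$. The lower bound holds already for doubly stochastic chains such that $P$ and $P^\dagger$ are both $(1,\kappa)$-locally mixing.*

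The two bounds are proved in Appendices A and B.

**Corollary 1.** *Let $\kappa\ge4$, $N\ge1000\kappa$ and $\ell=\log(N/\kappa)$. The least $m$ with $\Xi_m(N,\kappa)\le6\kappa$ is*
$$m^*=\Theta\Big(\kappa+\frac{\ell}{\log(2+\ell/\kappa)}\Big).$$
*For fixed $\kappa$ and $N\to\infty$, we have $m^*=(1+o(1))\log N/\log\log N$.*

### 4.2 Discussion

(a) Cauchy–Schwarz and (2) give $\xi(P^\tau)\le\sqrt{N\kappa}$. By Theorem 1, this trivial bound remains optimal, up to a factor four, for all $m\le\kappa/4$.

(b) For a normal matrix $S$, the sequence $\|S^jv\|$ is log-convex. It cannot stay large for a long time and then vanish abruptly. A non-normal matrix can behave in this way, and this is what makes $\xi$ large. The upper bound comes from the following substitute for log-convexity.

**Lemma 1.** *For a square matrix $S$ and $\rho>0$, let $\Delta_S(\rho)=\prod_i\max\{1,\sigma_i(S)^2/\rho^2\}$. For every $m\ge1$ and every vector $v$,*
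$$\rho^2\|S^{m-1}v\|^2\le2\,\Delta_S(\rho)\,\big(\|S^mv\|^2+\rho^{2m}\|v\|^2\big).$$

For a nilpotent Jordan block of size $m$ and $\rho\le1$, this is tight up to the factor two.

### 4.3 The two-lane environment

One family of chains gives the lower bounds in Theorems 1 and 3. Fix integers $k,s\ge1$ and a divisor $q$ of $s$. A state
$$(j,z,i)\in\{0,\dots,k\}\times\{\pm1\}\times[s]$$
consists of a stage $j$, a lane $z$ and a seat $i$. Thus $n=2(k+1)s$.

The kernel $B$ advances the stage by one modulo $k+1$ and draws a new uniform seat. It keeps the lane when leaving stages $1,\dots,k-1$, and when leaving the two special states $x_\pm=(0,\pm1,1)$. From every other state it draws a new uniform lane. One can view $x_\pm$ as the two actions at the only place where the agent can choose its lane.

Let $D$ move to a uniform state whose seat has the same residue modulo $q$. Let $J$ move to a uniform state. For $a,b\ge0$ with $a+b\le1$, set
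$$P=aB+bD+(1-a-b)J. \tag{4}$$

**Proposition 1.** *The chain (4) is doubly stochastic and has the following properties.*

*(i) For $t\ge1$, both $\|P^t\|_{2,\infty}^2$ and $\|(P^t)^\dagger\|_{2,\infty}^2$ are at most $1+(2k+1)a^{2t}+qb^{2t}$.*

*(ii) For every $\gamma$, we have $\xi(M_k)\ge a^k\sqrt{n(k+1)/2}$. The case $\gamma=0$ gives this bound for $P^k$.*

*(iii) Suppose $a^k<b^k\sqrt s$ and $r\le q$. For every $\gamma$, the reward $f(j,z,i)=z\,\mathbf 1_{j=k}$ satisfies $M_kf(x_\pm)=\pm a^k$, whereas $[M_k]_rf=0$.*

For example, take $k=2$, $a=1/2$ and $b=0$. All transition probabilities lie between $1/(2n)$ and $7/(2n)$, so the chain mixes globally in constant time. Yet $\xi(P^2)\ge0.3\sqrt n$.

The phenomenon is not confined to $\tau=1$. With $k=m\tau$, $b=0$ and $a^{2\tau}=1/(2k+1)$, the chain is $(\tau,2)$-locally mixing and
$$\xi(P^{m\tau})\ge\sqrt n\,(2m\tau+1)^{-m/2}.$$
A multiplier of order $\log n/\log\log n$ is thus needed whenever $\tau$ is polylogarithmic in $n$.

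### 4.4 Recoverability via Poincaré inequalities

Let $\mathcal E(f)=\langle(I-PP^\dagger)f,f\rangle$. The type II Poincaré inequality of [1], with $\lambda\in(0,1]$ and $\kappa\ge1$, reads
$$\lambda\|f\|^2\le\mathcal E(f)+\kappa\lambda\|f\|_1^2\quad\text{for all }f. \tag{5}$$
It implies $\|P^k\|_{2,\infty}^2\le N(1-\lambda)^k+\kappa$ [1, Section 5.1]. Local mixing therefore occurs by time $\lceil\lambda^{-1}\log N\rceil$. The next theorem, proved in Appendix C, converts this into recoverability.

**Theorem 2.** *If $P$ satisfies (5) and $N\ge2$, then $\xi(P^k)\le8\kappa$ for all $k\ge C\kappa\lambda^{-1}\log N$.*

The factor $\kappa$ in the shift cannot be replaced by $o(\kappa/\log\kappa)$. To see this, take (4) with $a=1$ and $s=\kappa=2(k+1)$. For $\lambda=1$, inequality (5) is equivalent by duality to $\|P\|_{2,\infty}^2\le\kappa$, so it holds. Here $\log n=2\log\kappa$, while $\xi(P^k)\ge\kappa^{3/2}/2$ at $k=\kappa/2-1$.

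## 5 Limits of Low-rank Approximation and Estimation

### 5.1 The truncated SVD

A large $\xi$ weakens the approximation bound $\|A-[A]_r\|_{2,\infty}^2\le\sigma_{r+1}\xi(A)$ of [1]. The following result shows that the truncation itself can fail, even when it is applied to the exact matrix.

**Theorem 3.** *Let $m\ge2$.*

*(a) If $P$ is $(\tau,\kappa)$-locally mixing, $k=m\tau$ and $r\ge m$, then*
$$\|M_k-[M_k]_r\|_{2,\infty}\le H\min\Big\{3\sqrt\kappa\Big(\frac{2\kappa}m\Big)^{\frac{m-1}2},\ \sqrt N\Big(\frac\kappa r\Big)^{\frac m2}\Big\}.$$

*(b) Let $4\le\kappa\le m\le r$, and let $n$ be a multiple of $2(m+1)r$. Some doubly stochastic $(1,\kappa)$-locally mixing chain on $n$ states satisfies, for every $\gamma$,*
$$\|M_m-[M_m]_r\|_{2,\infty}\ge\frac13\min\Big\{\sqrt\kappa\Big(\frac\kappa{8m}\Big)^{\frac{m-1}2},\ \sqrt n\Big(\frac\kappa{8r}\Big)^{\frac m2}\Big\}.$$

*(c) For every integer $q\ge2$, some doubly stochastic $(1,2m+3)$-locally mixing chain on $n=2(m+1)q^m$ states satisfies, for every $\gamma$ and every $r\le q$,*
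$$\|M_m-[M_m]_r\|_{\infty,\infty}\ge1-m/\sqrt q.$$

The worst-case error thus has a plateau, which lasts until rank of order $n^{1/m}$ when $m$ is fixed. Other approximations of the same rank avoid it.

**Proposition 2.** *If $P$ is $(\tau,\kappa)$-locally mixing and $k=m\tau$ with $m\ge2$, then for every $r\ge1$,*
$$\big\|M_k-P^\tau[M_{k-\tau}]_r\big\|_{2,\infty}\le H\sqrt\kappa\,(\kappa/r)^{(m-1)/2}.$$

Consider part (c) with $m=2$. For every rank $r\le\sqrt{n/6}$, SVD truncation misjudges a shifted Q-value by $1-o(1)$, for a reward bounded by one. On the same chain, the matrix $P[M_1]_r$ has rank at most $r$ and error at most $7H/\sqrt r$.

### 5.2 Sample complexity

We now suppose that recoverability holds and ask what it gives statistically. A query at $x$ returns an independent sample from $P(x,\cdot)$.

**Theorem 4.** *Let $n\ge8$, $2\le\kappa\le n$ and $0<\varepsilon\le1/64$. Put*
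$$T^*=\min\{n\kappa^2/\varepsilon^4,\ n^2/\varepsilon^2\}.$$

*(a) Let $n$ be a power of two. Suppose an algorithm makes at most $T$ possibly adaptive queries. Suppose it achieves $\|\widehat P-P\|_{\infty,\infty}\le\varepsilon$ with probability at least $3/4$ for every symmetric stochastic $P$ with $\xi(P)\le\kappa$. Then $T\ge cT^*$.*

*(b) There is an estimator that uses at most $CT^*\log n$ queries, spread equally over the states, with the following guarantee. For every doubly stochastic $P$ with $\xi(P),\xi(P^\dagger)\le\kappa$, it achieves $\|\widehat P-P\|_{2,\infty}\le\varepsilon$ with probability at least $3/4$.*

The proof is in Appendix D. The lower bound exceeds the order $\kappa n/\varepsilon^2$ considered in [1]. At accuracy $\varepsilon$, irrecoverability $\kappa$ acts like rank $\kappa^2/\varepsilon^2$, and not like rank $\kappa$.

Both parts apply to successor measures. The matrix $(1-\gamma)M_k$ is doubly stochastic whenever $P$ is, and its rows can be sampled by rollouts of mean length $k+\gamma H$. Part (b) therefore applies to it under the corresponding bounds on $\xi$. Conversely, two chains satisfy
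$$P-P'=(I-\gamma P)(M_1-M_1')(I-\gamma P').$$
An $\varepsilon$-accurate estimate of $M_1$ thus yields an $8\varepsilon$-accurate estimate of $P$. So part (a) also holds for estimating $M_1$ over the same class, when $\varepsilon\le1/512$.

## 6 Limitations and Future Work

**Long local mixing times.** The upper bound in Theorem 1 holds for every $\tau$, but the matching examples have $\tau=1$. We do not determine the optimal dependence on $\kappa$ as $\tau\to\infty$. We also do not know whether the product $\kappa\log N$ in Theorem 2 is necessary.

**Dependence on the horizon.** Our bounds for successor measures are sharp for fixed $\gamma$. We have not optimized the factors of $H$, nor the dependence of the sample complexity on the shift.

## 7 Conclusion

For normal chains, local mixing implies spectral recoverability after doubling the shift. For general chains, the required multiplier grows linearly with $\kappa$ and is $(1+o(1))\log n/\log\log n$ for fixed $\kappa$. The obstruction is a rare state whose effect on the future outlasts that of other states. SVD truncation can miss such a state, while truncating before the last part of the shift retains it. When recoverability does hold, it reduces the sample complexity to $n\kappa^2/\varepsilon^4$, up to a logarithm, and no further.

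## A Approximate Log-convexity and Upper Bounds

### A.1 Proof of Lemma 1

Replacing $S$ by $S/\rho$ and rescaling $v$, we may assume $\rho=1$ and $\|v\|=1$. Let $V$ be the map on Euclidean $\mathbb R^m$ with columns $v,Sv,\dots,S^{m-1}v$. Let $E$ be obtained from $S^\dagger S$ by raising every eigenvalue below one to one. Then $E\succeq I$, $E\succeq S^\dagger S$ and $\det E=\Delta:=\Delta_S(1)$.

Consider the $m\times m$ matrices
$$\Gamma_0=I+V^\dagger V,\qquad\Gamma_1=I+V^\dagger S^\dagger SV,\qquad\Gamma_2=I+V^\dagger EV.$$
We have $\Gamma_2\succeq\Gamma_0$ and $\Gamma_2\succeq\Gamma_1$. The identity $\det(I+XY)=\det(I+YX)$ and the bound $E^{-1}\preceq I$ give
$$\det\Gamma_2=\det E\cdot\det(E^{-1}+VV^\dagger)\le\Delta\det\Gamma_0.$$

Put $G=I+(SV)(SV)^\dagger$, so that $\det G=\det\Gamma_1$. Every column of $V$ other than the first is a column of $SV$. Hence $I+VV^\dagger\preceq G+vv^\dagger$, and
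$$\det\Gamma_0\le\big(1+\langle v,G^{-1}v\rangle\big)\det G\le2\det\Gamma_1.$$

The eigenvalues of $\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}$ are all at least one, and their product is at most $2\Delta$. Each is therefore at most $2\Delta$, so $\Gamma_0\preceq\Gamma_2\preceq2\Delta\,\Gamma_1$. Comparing the last diagonal entries gives
$$1+\|S^{m-1}v\|^2\le2\Delta\,(1+\|S^mv\|^2).\qquad\square$$

### A.2 An integral formula for the irrecoverability

Fix a state $x$. For $A=\sum_i\sigma_i\psi_i\phi_i^\dagger$ and $t>0$, define
$$F_A(t)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+t^2}\,\psi_i(x)^2=\sup_{v\ne0}\frac{(Av)(x)^2}{\|Av\|^2+t^2\|v\|^2}. \tag{6}$$
The second equality follows by expanding $v$ in the basis $(\phi_i)$ and applying Cauchy–Schwarz.

**Lemma 2.**

*(i) We have $\sum_i\sigma_i\psi_i(x)^2=\frac2\pi\int_0^\infty F_A(t)\,dt$.*

*(ii) We have $F_A\le N$. The function $t^2F_A(t)$ is non-decreasing and at most $\|A\|_{2,\infty}^2$.*

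*(iii) If $\|G\|\le1$, then $F_{AG}\le F_A$. Consequently $\xi(AG)\le\xi(A)$.*

*(iv) If $\|S\|_{2,\infty}^2\le\kappa$, then for all $\rho>0$,*
$$F_{S^m}(\rho^m)\le2\kappa\rho^{-2}\Delta_S(\rho),\qquad\Delta_S(\rho)\le e^{\kappa/(e\rho^2)}.$$

*Proof.* Parts (i) and (ii) follow term by term from (6) and (2). For (iii), use the supremum in (6) and $\|Gv\|\le\|v\|$. For the first bound in (iv), combine $(S^mv)(x)^2\le\kappa\|S^{m-1}v\|^2$ with Lemma 1. The second follows from $\max\{1,y\}\le e^{y/e}$ and $\sum_i\sigma_i(S)^2\le\kappa$. $\square$

Part (iii) with $G=P$ shows that $\xi(P^k)$ is non-increasing. The choices $G=(1-\gamma)(I-\gamma P)^{-1}$ and $G=(I-\gamma P)/2$ give (3).

### A.3 Proof of the upper bound in Theorem 1

Let $S=P^\tau$ and $F=F_{S^m}$. Since $\|S^m\|_{2,\infty}^2\le\kappa$, Cauchy–Schwarz and (2) give $\xi(S^m)\le\sqrt{N\kappa}$. We may thus assume $m\ge9\kappa$. Put $\rho_0^2=8\kappa/m$ and $t_0=\rho_0^m$. We split the integral of $F$ into three ranges.

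*Large $t$.* By Lemma 2(ii), $\int_1^\infty F\le\kappa$.

*Intermediate $t$.* For $\rho\in[\rho_0,1]$, at most $\kappa/\rho^2\le m/8$ singular values of $S$ exceed $\rho$, and none exceeds one. Hence $\Delta_S(\rho)\le\rho^{-m/4}$. Also $\rho^{-2}\le\rho^{-m/4}$, because $m\ge8$. Lemma 2(iv) gives $F(t)\le2\kappa t^{-1/2}$ on $[t_0,1]$, so $\int_{t_0}^1F\le4\kappa$.

*Small $t$.* By Lemma 2(iv) and $e^{1/(8e)}<1.05$,
$$\beta^2:=t_0^2F(t_0)\le2\kappa\,e^{m/(8e)}(8\kappa/m)^{m-1}\le2.1\,\kappa\,(9\kappa/m)^{m-1}.$$
Lemma 2(ii) then gives
$$\int_0^{t_0}F\le\int_0^\infty\min\{N,\beta^2/t^2\}\,dt=2\beta\sqrt N.$$

Adding the three ranges and maximizing over $x$ proves the bound, since $10/\pi<4$ and $4\sqrt{2.1}/\pi<2$. $\square$

### A.4 Proofs of Theorem 3(a) and Proposition 2

We use Horn's inequality [8, Theorem 3.3.4]:
$$\prod_{i\le r}\sigma_i(XY)\le\prod_{i\le r}\sigma_i(X)\sigma_i(Y).$$
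Let $S=P^\tau$. Since $(1-\gamma)M_{j\tau}$ is $S^j$ times a contraction, Horn's inequality and the AM–GM inequality give, for $j\ge1$,
$$(1-\gamma)\,\sigma_r(M_{j\tau})\le\sigma_r(S^j)\le\Big(\prod_{i\le r}\sigma_i(S)\Big)^{j/r}\le(\kappa/r)^{j/2}. \tag{7}$$

The error in Proposition 2 is $S(M_{k-\tau}-[M_{k-\tau}]_r)$. Its $(2,\infty)$ norm is at most $\sqrt\kappa\,\sigma_{r+1}(M_{k-\tau})$, so (7) proves the proposition.

For Theorem 3(a), let $A=(1-\gamma)M_k$. Its squared truncation error at $x$ is $\sum_{i>r}\sigma_i^2\psi_i(x)^2$. By (2) and (7), this is at most $N(\kappa/r)^m$, which is the second bound.

For the first bound, take $\rho^2=\kappa/m$ and $t=\rho^m$. Since $r\ge m$, we have $\sigma_i\le t$ for $i>r$. Parts (iii) and (iv) of Lemma 2 yield
$$\sum_{i>r}\sigma_i^2\psi_i(x)^2\le2t^2F_A(t)\le4\kappa\,e^{m/e}(\kappa/m)^{m-1}\le9\kappa\,(2\kappa/m)^{m-1}.\qquad\square$$

## B Lower Bounds from the Two-lane Environment

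### B.1 Proof of Proposition 1

A column of $B$ in stage 1 sums to $2(s-1)/(2s)+1/s=1$. The other columns clearly sum to one. The matrices $D$ and $J$ are symmetric, so $P$ is doubly stochastic.

Define $f_0=\mathbf 1_{x_+}-\mathbf 1_{x_-}$ and $f_l(j,z,i)=z\,\mathbf 1_{j=l}$ for $1\le l\le k$. These functions are orthogonal, with $\|f_0\|^2=2/n$ and $\|f_l\|^2=1/(k+1)$ for $l\ge1$. The following subspaces are mutually orthogonal:

- $\mathcal V$, the functions of the stage;
- $\mathcal W$, the span of $f_0,\dots,f_k$;
- $\mathcal U$, the mean-zero functions of the seat modulo $q$.

The kernel $B$ acts as a cyclic shift on $\mathcal V$. On $\mathcal W$ it satisfies
$$Bf_0=0,\qquad Bf_l=f_{l-1}\quad(1\le l\le k).$$
It vanishes on $(\mathcal V\oplus\mathcal W)^\perp$, because all its rows lie in $\mathcal V\oplus\mathcal W$. Moreover, $D-J$ is the orthogonal projection onto $\mathcal U$. Hence, for $t\ge1$,
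$$P^t=J+a^t(B^t-J)+b^t(D-J),$$
and the three terms act on mutually orthogonal subspaces.

(i) The entries of $B^t$ are at most $1/s$. Each row or column, viewed as a density with respect to $\nu$, thus has squared norm at most $n/s=2k+2$. The corresponding squared norms for $J$, $B^t-J$ and $D-J$ are $1$, at most $2k+1$, and $q-1$. They add by orthogonality.

(ii) Both $\mathcal W$ and $\mathcal W^\perp$ are invariant under $P$, and $P^{k+1}$ vanishes on $\mathcal W$. So $M_k$ sends $f_k$ to $a^kf_0$ and sends the other $f_l$ to zero. It therefore has the singular value
$$\sigma_*=a^k\|f_0\|/\|f_k\|=a^k/\sqrt s,$$
with left vector $f_0/\|f_0\|$ and right vector $f_k/\|f_k\|$. At $x_+$, this contributes $\sigma_*n/2=a^k\sqrt{n(k+1)/2}$ to $\xi(M_k)$.

(iii) The matrix $M_k$ has singular value $H$ on the constants and $b^k/(1-\gamma b)$ on $\mathcal U$. So at least $q$ singular values are at least $b^k>\sigma_*$. For $r\le q$, the vector $f_k$ is then orthogonal to the first $r$ right singular vectors, however ties are broken. $\square$

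### B.2 Proof of the lower bound in Theorem 1

A cyclic permutation of $\lfloor\kappa\rfloor$ states gives $\Xi_m\ge\lfloor\kappa\rfloor\ge\kappa/4$. If $N<2(m+1)$, then $m\ge2$, and the second term in the maximum is at most $\kappa\sqrt{N/(4m)}\le\kappa$. We may therefore assume $N\ge2(m+1)$.

Use (4) with $b=0$, $q=1$ and
$$k=\max\{m,\lfloor\kappa/2\rfloor-1\},\qquad s=\Big\lfloor\frac N{2(k+1)}\Big\rfloor,\qquad a^2=\min\Big\{1,\frac{\kappa-1}{2k+1}\Big\}.$$
Then $N/2\le n\le N$. By Proposition 1, both $P$ and $P^\dagger$ are $(1,\kappa)$-locally mixing, and
$$\xi(P^m)^2\ge\xi(P^k)^2\ge a^{2k}N(k+1)/4.$$

If $a=1$, this is at least $N\kappa/12$, since $\lfloor\kappa/2\rfloor\ge\kappa/3$. If $a<1$, then $2k+2>\kappa$, which forces $k=m$. In that case $a^2\ge\kappa/(4m)$ and $(m+1)a^2\ge3\kappa/8$, so
$$\xi(P^m)^2\ge\frac{3N\kappa}{32}\Big(\frac\kappa{4m}\Big)^{m-1}.$$
Both cases give the stated bound. $\square$

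### B.3 Proof of Corollary 1

By the upper bound, $\Xi_m\le6\kappa$ whenever
$$(m-1)\log\big(m/(9\kappa)\big)\ge\ell.$$
By the lower bound, $\Xi_m\le6\kappa$ requires $m>\kappa/4$ and
$$(m-1)\log(4m/\kappa)\ge\ell-\log576\ge\ell/13.$$
The solution $u\ge1$ of $u\log u=y$ is of order $1+y/\log(2+y)$, which gives the first claim. For fixed $\kappa$, both thresholds have the form $m\log m=(1+o(1))\log N$, which gives the second. $\square$

### B.4 Proofs of Theorem 3(b) and (c)

For (b), take $k=m$, $q=r$, $s=n/(2m+2)$ and
$$b^2=\frac\kappa{4r},\qquad a^2=\frac\kappa8\min\Big\{\frac1m,\frac{s^{1/m}}r\Big\}.$$
Then $a+b<1$ and $a^m<b^m\sqrt s$. Proposition 1(i) gives $\|P\|_{2,\infty}^2\le1+3\kappa/8+\kappa/4\le\kappa$. By Proposition 1(iii), the error is at least
$$\frac{a^m}{\|f_m\|}=\min\Big\{\sqrt{m+1}\,\Big(\frac\kappa{8m}\Big)^{m/2},\ \sqrt{n/2}\,\Big(\frac\kappa{8r}\Big)^{m/2}\Big\},$$
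which implies the claim.

For (c), take $k=m$, $s=q^m$, $b=q^{-1/2}$ and $a=1-b$. Then $\|P\|_{2,\infty}^2\le2m+3$ and $a^m<1=b^m\sqrt s$. Since $\|f_m\|_\infty=1$, the error is at least $a^m\ge1-m/\sqrt q$. $\square$

## C Type II Poincaré Inequalities: Proof of Theorem 2

We first extract a singular value bound from (5), using Gaussian rounding as in [9, 10].

**Lemma 3.** *If (5) holds and $r=\lceil4\kappa\rceil\le n$, then $1-\sigma_r(P)^2\ge c\lambda/\log r$.*

*Proof.* Let $\Psi(x)=(\psi_1(x),\dots,\psi_r(x))$ list the first $r$ left singular vectors of $P$, with $\psi_1=1$. Let $Y$ be standard normal, and choose $\theta$ with $\mathbb P(|Y|>\theta)=1/r$. Put $\mu_j=\mathbb E(|Y|-\theta)_+^j$. Cauchy–Schwarz gives $\mu_1^2\le\mu_2/r$. Standard Gaussian tail estimates give $1\le\theta^2\le2\log r$ and $\mu_2\ge c/(r\theta^2)$.

For a standard Gaussian vector $\zeta\in\mathbb R^r$, define
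$$h(w)=\big(|\zeta\cdot w|-\theta|w|\big)_+,\qquad g(x)=h(\Psi(x)).$$
We estimate the expectation of each term in (5). First, $\mathbb E\|g\|^2=\mu_2r$.

Next, let $\omega_{xy}$ be the cosine of the angle between $\Psi(x)$ and $\Psi(y)$. The function $u\mapsto(|u|-\theta)_+$ is even, so its Hermite expansion gives
$$\mathbb E\,g(x)g(y)\le|\Psi(x)|\,|\Psi(y)|\,(\mu_1^2+\mu_2\omega_{xy}^2).$$
Orthonormality gives $\sum_y\nu(y)|\Psi(y)|^2\omega_{xy}^2=1$ for every $x$. Using $2|\Psi(x)||\Psi(y)|\le|\Psi(x)|^2+|\Psi(y)|^2$, we obtain
$$\mathbb E\|g\|_1^2\le\mu_1^2r+\mu_2\le2\mu_2.$$

Finally, take $w\ne0$ and a direction $\alpha w/|w|+w'$ with $w'\perp w$. Writing $Y=\zeta\cdot w/|w|$, the derivative of $h$ in this direction is almost surely
$$\alpha(|Y|-\theta)_++\operatorname{sgn}(Y)\,\mathbf 1_{|Y|>\theta}\;\zeta\cdot w'.$$
Its second moment is $\alpha^2\mu_2+|w'|^2/r$. Integrating along the segment from $\Psi(x)$ to $\Psi(y)$ gives
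$$\mathbb E\,(g(x)-g(y))^2\le\max\{\mu_2,1/r\}\,|\Psi(x)-\Psi(y)|^2.$$
Now $\mathcal E(f)=\frac12\sum_{x,y}\nu(x)PP^\dagger(x,y)(f(x)-f(y))^2$ and $\mathcal E(\psi_i)=1-\sigma_i^2$. It follows that
$$\mathbb E\,\mathcal E(g)\le\max\{\mu_2,1/r\}\,r\,(1-\sigma_r^2).$$

Insert these estimates in (5) and use $r\ge4\kappa$. We get $1-\sigma_r^2\ge\frac\lambda2\min\{1,r\mu_2\}$, which proves the lemma. $\square$

*Proof of Theorem 2.* Let $\tau=\lceil\lambda^{-1}\log N\rceil$, $S=P^\tau$ and $r=\lceil4\kappa\rceil$. Then $\|S\|_{2,\infty}^2\le2\kappa$. If $n\ge2r$, Horn's inequality and Lemma 3 give
$$\sigma_{2r}(S)\le\Big(\prod_{i\le2r}\sigma_i(P)\Big)^{\tau/(2r)}\le\sigma_r(P)^{\tau/2}\le N^{-c/(4r)}.$$

Take $m=\lceil r\max\{12,4/c\}\rceil$. At most $2r$ singular values of $S$ exceed $N^{-1/m}$, and this is also true when $n<2r$. For $\rho\in[N^{-1/m},1]$ we therefore have
$$\rho^{-2}\Delta_S(\rho)\le\rho^{-4r-2}\le\rho^{-m/2}.$$

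By Lemma 2, $F_{S^m}(t)$ is at most $N$ on $(0,1/N]$, at most $4\kappa t^{-1/2}$ on $[1/N,1]$, and at most $2\kappa/t^2$ on $[1,\infty)$. Hence
$$\xi(S^m)\le\tfrac2\pi(1+10\kappa)\le8\kappa.$$
Since $m\tau\le C\kappa\lambda^{-1}\log N$ and $\xi(P^k)$ is non-increasing, the theorem follows. $\square$

## D Sample Complexity: Proof of Theorem 4

Here $\nu$ is uniform and $J$ is the averaging operator. Put $e_x=n\mathbf 1_x$, so that $\langle e_x,f\rangle=f(x)$. Then
$$\|A\|_{2,\infty}=\max_x\|A^\dagger e_x\|,\qquad\xi(A)=\max_x\langle e_x,(AA^\dagger)^{1/2}e_x\rangle.$$

### D.1 Lower bound

**The family.** Let $\eta=32\varepsilon\le1/2$. Let $r$ be the largest power of two not exceeding $\min\{n/8,(\kappa-1)^2/(2\eta^2)\}$. Split the states into halves $\mathcal X_1,\mathcal X_2$, and assign vectors $u_x,w_x\in\mathbb R^r$ as follows.

- On $\mathcal X_2$, set $u_x=0$, and let $w_x$ take each signed coordinate vector equally often.
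- On $\mathcal X_1$, set $w_x=0$, and group the states into $n/4$ pairs with opposite values of $u_x\in\{\pm1\}^r$.
- Let $n/8$ of these pairs use each row of an $r\times r$ Hadamard matrix equally often. The other $n/8$ pairs are free, giving $nr/8$ unknown signs.

Define
$$P(x,y)=\tfrac1n\big(1+\eta\,u_x\cdot w_y+\eta\,u_y\cdot w_x\big).$$
This matrix is symmetric and stochastic, with entries at least $1/(2n)$.

**Irrecoverability.** Define $U,W:\mathbb R^r\to\ell^2(\nu)$ by $(U\alpha)(x)=u_x\cdot\alpha$ and $(W\alpha)(x)=w_x\cdot\alpha$. Their ranges are orthogonal to each other and to the constants. We have $P=J+\eta(UW^\dagger+WU^\dagger)$ and $W^\dagger W=I/(2r)$.

The matrix $\Sigma=U^\dagger U$ has diagonal entries $1/2$. The Hadamard pairs ensure $\Sigma\succeq I/4$. Squaring verifies that
$$(P^2)^{1/2}=J+\frac\eta{\sqrt{2r}}\,U\Sigma^{-1/2}U^\dagger+\eta\sqrt{2r}\,W\Sigma^{1/2}W^\dagger.$$
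On $\mathcal X_1$ we have $u_x^\top\Sigma^{-1/2}u_x\le2r$. On $\mathcal X_2$ we have $w_x^\top\Sigma^{1/2}w_x\le1/\sqrt2$. Therefore $\xi(P)\le1+\eta\sqrt{2r}\le\kappa$, for every choice of the free signs.

**Information.** Flipping one sign changes each affected entry by $2\eta/n$. Each such entry contributes at most $8\eta^2/n$ to the $\chi^2$ divergence between the two versions of its row. The KL divergence is at most the $\chi^2$ divergence.

A free row of $\mathcal X_1$ depends on $r$ signs, each through $n/(2r)$ entries. A row of $\mathcal X_2$ depends on $n/8$ signs, each through two entries. Summed over all single flips, the KL divergence of one query is thus at most $4\eta^2$. By the chain rule, the same sum for $T$ adaptive queries is at most $4\eta^2T$.

Suppose $T\le nr/(256\eta^2)$. The average KL divergence over flips is then at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. When the signs are uniformly random, every algorithm therefore gets an expected fraction of at least $3/8$ of them wrong.

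**Decoding.** For a free state $x$ and a coordinate $j$,
$$\sum_yP(x,y)w_y(j)=\frac{\eta\,u_x(j)}{2r}.$$
Estimate $u_x(j)$ by the sign of the same sum for $\widehat P$. A wrong sign costs at least $\eta/(2r)$ in the $\ell^1$ error of row $x$, and different coordinates involve disjoint columns. So if $\|\widehat P-P\|_{\infty,\infty}\le\varepsilon$, the fraction of wrong signs is at most $2\varepsilon/\eta=1/16$.

Success with probability $3/4$ would give an expected fraction of at most $1/16+1/4<3/8$, a contradiction. Hence $T>nr/(256\eta^2)\ge cT^*$. $\square$

### D.2 Upper bound

Form two independent empirical matrices $\widehat P_1,\widehat P_2$, each from $Z\ge\log n$ samples per state. We use two concentration inequalities.

The first is the matrix Bernstein inequality [15, Theorem 1.6]. Suppose independent centred $n\times n$ matrices $X_l$ have norm at most $R$, and that $\sum_l\mathbb EX_lX_l^\top$ and $\sum_l\mathbb EX_l^\top X_l$ have norm at most $v$. Then
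$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$
For $\widehat P_1-P$, we can take $R=\sqrt2/Z$ and, by double stochasticity, $v=1/Z$. With probability at least $7/8$ we therefore have
$$\|\widehat P_1-P\|\le t:=C\sqrt{\log(n)/Z}. \tag{8}$$

The second concerns an average of $Z$ i.i.d. Hilbert-space vectors of norm at most $R$. Its expected distance from its mean is at most $R/\sqrt Z$. By the bounded differences inequality, this distance is at most $CR\sqrt{\log(n)/Z}$ with probability at least $1-1/(8n)$.

**The estimator.** Let $Q$ solve the convex problem
$$\text{minimize }\|Q\|_{2,\infty}\quad\text{subject to}\quad0\preceq Q\preceq I,\quad\|\widehat P_1(I-Q)\|\le2t.$$
The problem is always feasible, since $Q=I$ is allowed. Output $\widehat P=\widehat P_2Q$.

**Bias.** Assume (8). Let $\Pi_L$ and $\Pi_R$ project onto the left and right singular vectors of $P$ whose singular values exceed $t$. The bounds on $\xi(P)$ and $\xi(P^\dagger)$ give
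$$\|\Pi_L\|_{2,\infty}^2\le\kappa/t,\qquad\|\Pi_R\|_{2,\infty}^2\le\kappa/t,\qquad\|(I-\Pi_L)P\|_{2,\infty}^2\le\kappa t.$$
The projection $\Pi_R$ is feasible, so $\|Q\|_{2,\infty}^2\le\kappa/t$. Feasibility of $Q$ and (8) give $\|P(I-Q)\|\le3t$. Therefore
$$\|P(I-Q)\|_{2,\infty}\le\|\Pi_L\|_{2,\infty}\|P(I-Q)\|+\|(I-\Pi_L)P\|_{2,\infty}\le4\sqrt{\kappa t}.$$

**Fluctuation.** Condition on $\widehat P_1$. The vector $(\widehat P_2Q)^\dagger e_x$ is an average of $Z$ independent vectors $Qe_y$ with $y\sim P(x,\cdot)$. Each has norm at most $\sqrt{\kappa/t}$. A union bound over $x$ gives, with probability at least $7/8$,
$$\|(\widehat P_2-P)Q\|_{2,\infty}\le C\sqrt{\kappa t}.$$

The total error is thus at most $C\sqrt\kappa\,(\log(n)/Z)^{1/4}$ with probability at least $3/4$. It is at most $\varepsilon$ once $Z\ge C\kappa^2\varepsilon^{-4}\log n$.

If $n<\kappa^2/\varepsilon^2$, output $\widehat P_2$ instead. The second concentration inequality with $R=\|e_y\|=\sqrt n$ shows that $Z\ge Cn\varepsilon^{-2}\log n$ suffices. In both cases, the number of queries is $2nZ\le CT^*\log n$. $\square$
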